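# Round-Optimal Distributed Optimization under Distribution Shift using a Damped Newton-type Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton-type distributed methods save communication by using one machine's data to model the curvature of the whole objective. We determine how much of this saving survives when the machines' distributions merely overlap. Suppose that every event is at most $t$ times as likely under the pooled distribution as on any one machine, up to an additive $\tau(t)$. For smooth convex losses with condition number $\kappa$, and enough data per machine, the optimal number of communication rounds is $\inf_t\{t+(\kappa\tau(t))^{1/3}\}$ up to logarithmic factors. This is $\kappa^{1/4}$ under bounded $\chi^2$-divergence, and $\kappa^{1/(2+\alpha)}$ under bounded Rényi divergence of order $\alpha>1$. The algorithm communicates only iterates and gradients. The lower bound holds for every randomized protocol with messages of polynomial length. We also show that quadratic losses are polynomially easier than general ones.

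## 1 Introduction

Suppose that machine $i\in\{1,\dots,m\}$ holds $n$ independent examples $z_i^1,\dots,z_i^n$ from its own distribution $\mathcal D_i$, and that the machines wish to minimize

$$
\phi(w)=\frac1m\sum_{i=1}^m\phi_i(w),\qquad \phi_i(w)=\frac1n\sum_{j=1}^n f(w,z_i^j)+\frac\lambda2\|w\|^2. \tag{1}
$$

Each $f(\cdot,z)$ is convex and $L$-smooth on $\mathbb R^d$. We write $\kappa=L/\lambda\ge2$, $N=nm$ and $\hat w=\arg\min\phi$. The cost of a method is its number of communication rounds.

Shamir, Srebro and Zhang (2014) showed with their method DANE that, for quadratic losses and equal distributions $\mathcal D_i$, enough data removes the dependence on $\kappa$. Data collected at different sites rarely have equal distributions. We ask how the number of rounds grows as the distributions move apart.

Let $\mathcal D=\frac1m\sum_i\mathcal D_i$, and let $\tau:[1,\infty)\to[0,1]$ be non-increasing. The distributions have *overlap profile* $\tau$ if

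$$
\mathcal D(A)\le t\,\mathcal D_i(A)+\tau(t)\qquad\text{for all machines } i,\text{ events } A \text{ and } t\ge1. \tag{2}
$$

Thus $\tau$ bounds the hockey-stick divergences of $\mathcal D$ from each $\mathcal D_i$. If $d\mathcal D/d\mathcal D_i\le B$, we can take $\tau(B)=0$. If

$$
\mathbb E_{\mathcal D_i}\big[(d\mathcal D/d\mathcal D_i)^\alpha\big]\le2\qquad\text{for all } i \tag{3}
$$

and some $\alpha>1$, we can take $\tau(t)\le2t^{1-\alpha}$. Condition (3) bounds the Rényi divergence of order $\alpha$. For $\alpha=2$ it says that $\chi^2(\mathcal D\|\mathcal D_i)\le1$.

**Gradient Methods.** Accelerated gradient descent takes $O(\sqrt\kappa\log(1/\epsilon))$ rounds on any data. For unrelated local objectives, Arjevani and Shamir (2015) proved this optimal under a structural assumption on the algorithm.

**Statistical Preconditioning.** If the local Hessians are within $\delta$ of the global one, $\tilde O(1+\sqrt{\delta/\lambda})$ rounds suffice (Zhang and Xiao, 2015, for quadratics; Kovalev et al., 2022, in general). Woodworth et al. (2023) use the same assumption for proxy data. Sharper bounds are known for identically distributed data (Lee et al., 2017; Hendrikx et al., 2020). Under (3), however, $\delta$ can be of order $L$ however large $n$ is, and the guarantee returns to $\sqrt\kappa$.

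**Relative Smoothness.** Theorem 5 of Shamir et al. gives a rate that is linear in the condition number of $\phi$ relative to a local objective (see also Bauschke et al., 2017; Lu et al., 2018). Under (2), the pooled population objective is $(t+\kappa\tau(t))$-smooth relative to each local one. Under (3) this yields $\kappa^{1/\alpha}$ rounds, ignoring factors of $m$. Such rates cannot in general be accelerated by first-order oracle methods (Dragomir et al., 2022; Aguirre and Ostrovskii, 2026). Those lower bounds do not cover machines that hold their entire objectives and send arbitrary messages.

**Our Results.** We show that the round complexity is governed by

$$
R(\kappa,\tau)=\inf_{t\ge1}\Big\{t+\big(\kappa\,\tau(t)\big)^{1/3}\Big\}. \tag{4}
$$

Every protocol with $b$-bit messages needs $\Omega(R/\log(Nb))$ rounds just to halve the initial suboptimality (Theorem 1). Conversely, a new method converges linearly, using $\tilde O(R)$ rounds per halving (Theorem 3). It suffices that $n=\tilde\Omega(\kappa Bd)$ for some $B$ with $\tau(B)\le1/\kappa$. For quadratic losses, the first term $t$ in (4) can be replaced by $\sqrt t$ (Theorem 4). The table lists the main cases for large $n$, without logarithmic factors.

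| Overlap | Implied by earlier analyses, general losses | This paper, general losses (tight) | This paper, quadratic losses (upper bound) |
|---|---|---|---|
| $\chi^2\le1$ | $\kappa^{1/2}$ | $\kappa^{1/4}$ | $\kappa^{1/5}$ |
| Condition (3) | $\kappa^{1/\max\{2,\alpha\}}$ | $\kappa^{1/(2+\alpha)}$ | $\kappa^{1/(1+2\alpha)}$ |
| Density ratio at most $B$ | $\min\{B,\kappa^{1/2}\}$ | $\min\{B,\kappa^{1/3}\}$ | $\min\{\sqrt B,\kappa^{1/3}\}$ |

**Ideas from Other Work.** Our local step is that of DANE. The outer loop combines the accelerated proximal scheme of Monteiro and Svaiter (2013) with a form of Hessian-driven damping (Alvarez et al., 2002). Improving a curvature model whenever a step fails follows Jiang and Mokhtari (2023) and Karmarkar et al. (2025), whose models are matrices. Ours is a weighted dataset, as in private multiplicative weights (Hardt and Rothblum, 2010), with the update of Kivinen and Warmuth (1997).

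The lower bound draws on pointer chasing (Nisan and Wigderson, 1993), on hiding a large difference among small ones (Bar-Yossef et al., 2004), and on Fisher information bounds for short messages (Barnes et al., 2020).

**Notation and Definitions.** Norms are Euclidean, and $\|w\|_M^2=w^\top Mw$. A function is $L$-smooth if its gradient is $L$-Lipschitz. For any differentiable $g$, let $D_g(w';w)=g(w')-g(w)-\langle\nabla g(w),w'-w\rangle$. We use the three-point identity

$$
\langle\nabla g(u')-\nabla g(u),\,u'-p\rangle=D_g(p;u')+D_g(u';u)-D_g(p;u). \tag{5}
$$

The letter $C$ denotes a sufficiently large universal constant.

## 2 Overlap and a Lower Bound for Arbitrary Protocols

In each round of a *protocol*, every machine broadcasts $b$ bits. These may be any function of its data, the earlier messages and random coins. After the last round, a designated machine outputs a point $w$. The loss is known to all machines, and local computation is unrestricted.

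**Theorem 1.** *Fix $\kappa\ge2$ and a profile $\tau$, and let $R=R(\kappa,\tau)$. Let $m\ge2$, $N\ge\kappa$ and $d\ge CR^5$. There are a convex $L$-smooth loss and $\lambda=L/\kappa$ with the following property. For every protocol with*

$$
1\le r\le\frac{R}{C\log(Nb)}
$$

*rounds, there are distributions $\mathcal D_1,\dots,\mathcal D_m$ with overlap profile $\tau$ such that, with probability at least $0.9$,*

$$
\phi(w)-\phi(\hat w)>\tfrac12\big(\phi(0)-\phi(\hat w)\big).
$$

*If $\tau(t)=t^{1-\alpha}$, these distributions also satisfy (3).*

The construction hides a root-to-leaf path in a binary tree of depth $H\asymp R$. An example is a random set of edges from one level. Its loss penalizes a drop in the predictor along any of these edges, while a linear term rewards a large value at the root. Edges of the path are frequent in the pooled data and edges leaving it are rare. A good predictor must therefore be large along the whole path.

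Each path edge is frequent on only about half of the machines, and the rest of the tree is full of edges that are frequent on all machines. No machine can tell these two kinds apart by itself. Sampling noise prevents the machines from finding their differences by hashing, so they advance only $O(\log(Nb))$ levels per round.

Both terms of (4) appear here. The edges leaving the path must be about $H$ times rarer than those on it, which requires density ratio about $H$. The path must also outweigh the regularizer, which requires probability mass about $H^3/\kappa$. Appendix A gives the proof.

## 3 A Damped and Reweighted Newton-type Method

For weights $q\in\mathbb R^n_{\ge0}$, which need not sum to one, let

$$
\phi_i^q(w)=\sum_{j=1}^nq_jf(w,z_i^j)+\frac\lambda2\|w\|^2.
$$

The method starts at $0$ and repeats the following epoch, passing each output to the next.

> **Procedure: one epoch**
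>
> **Parameter:** an integer $T\ge1$. **Input:** a point $x_0$.
>
> **Initialize:** Draw a machine $i$ uniformly at random. Set $M=\lambda I$, $\mu=\lambda T(T+1)$, $v_0=x_0$, $q_j=T^3/(\kappa n)$ for all $j$, and
> $$h(w)=T\phi_i(w)+\tfrac{T(T+1)}2\|w\|_M^2.$$
>
> **Iterate:** for $k=1,\dots,4T$:
>
> 1. Let $y_k=(Tx_{k-1}+v_{k-1})/(T+1)$, and define
> $$\Phi(w)=\phi(w)+T\,D_{\phi_i}(w;x_{k-1})+\tfrac{T(T+1)}2\|w-y_k\|_M^2,$$
> $$\Gamma(u)=\max_p\Big\{\langle\nabla\Phi(u),u-p\rangle-\tfrac12D_h(p;u)\Big\}.$$
> 2. Set $u=y_k$. While $\|\nabla\Phi(u)\|^2>\|\nabla\phi(x_0)\|^2/(8\kappa)$:
>    - Solve $u^+=\arg\min_w\{\langle\nabla\Phi(u),w\rangle+D_{h+\phi_i^q}(w;u)\}$.
>    - Compute $\Gamma(u^+)$, and let $p$ be the maximizer in its definition.
>    - If $\Gamma(u^+)\le\Gamma(u)/2$, *accept*: set $u\leftarrow u^+$.
>    - Otherwise *reject*: keep $u$ and set $q_j\leftarrow q_j\exp\big(\mu\psi_j/(8LZ)\big)$ for all $j$, where
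>    $$\psi_j=\langle\nabla f(u^+,z_i^j)-\nabla f(u,z_i^j),\,u^+-p\rangle,\qquad Z=\Gamma(u)+D_h(p;u^+).$$
> 3. Set $x_k=u$, $\;g_k=\nabla\phi(x_k)+T\big(\nabla\phi_i(x_k)-\nabla\phi_i(x_{k-1})\big)$, and $v_k=v_{k-1}-M^{-1}g_k/T$.
>
> **Output:** a uniformly random one of $x_1,\dots,x_{4T}$.

Communication is needed only to evaluate $\nabla\phi$ at the points $y_k$ and $u^+$, at two rounds per evaluation. Machine $i$ finds $u^+$ and $p$ by solving strongly convex problems on its own data. We assume that these problems are solved exactly and that vectors are sent exactly.

The point $u^+$ is a DANE step for $\Phi$, taken with a reweighted sample. The quantity $\Gamma$ plays the role of the squared Newton decrement. If a step fails to halve it, then $\psi$ identifies local examples whose weights are wrong.

The damping term $T D_{\phi_i}(w;x_{k-1})$ adds $T$ copies of the local data to the subproblem. Any part of $\mathcal D$ whose density ratio is well below $T$ then becomes a small relative perturbation, and its weights never have to be learned. The damping is centered at $x_{k-1}$, while the Euclidean term is centered at $y_k$. This choice makes the costs of damping and momentum add rather than multiply.

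Finally, $\mathbb E_iD_{\phi_i}=D_\phi$. Drawing a new machine in each epoch therefore avoids a factor of $m$ in the rate.

## 4 Analysis for Smooth Convex Objectives

Section 4.1 treats fixed datasets. Section 4.2 turns to data sampled under (2), and Section 4.3 evaluates the resulting bound.

### 4.1 Fixed Datasets

We say that machine $i$ *$(t,\beta,\delta)$-covers* $\phi$ if there are weights $q^*\ge0$ with $\sum_jq_j^*\le\beta$ such that $e=\phi-\phi_i^{q^*}$ satisfies, for all $w,w'$,

$$
-\frac\delta2\|w'-w\|^2\le D_e(w';w)\le t\,D_{\phi_i}(w';w)+\frac\delta2\|w'-w\|^2. \tag{6}
$$

The method does not know $q^*$. Hessian similarity and relative smoothness both imply (6) with $q^*=0$. We choose

$$
T\ge\max\Big\{32t,\;(\kappa\beta)^{1/3},\;8\sqrt{\delta/\lambda}\Big\}. \tag{7}
$$

Each rejection moves $q$ closer to $q^*$ in relative entropy, which gives the first lemma (proved in Appendix B).

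**Lemma 1.** *If machine $i$ $(t,\beta,\delta)$-covers $\phi$ and (7) holds, an epoch run by machine $i$ has at most $64T(1+\ln n)$ rejections.*

We measure progress by

$$
S(x)=\langle\nabla\phi(x),x-\hat w\rangle=\phi(x)-\phi(\hat w)+D_\phi(\hat w;x).
$$

**Lemma 2.** *If the epoch terminates for every choice of $i$, its output $x$ satisfies $\mathbb E\,S(x)\le S(x_0)/2$.*

This is proved in Appendix C. Appendix D combines the two lemmas into the following guarantee.

**Theorem 2.** *Suppose that every machine $(t,\beta,\delta)$-covers $\phi$ and that (7) holds. Then each epoch takes $O(T\log(n\kappa))$ rounds, and the output $w$ of the $K$-th epoch satisfies*

$$
\mathbb E[\phi(w)-\phi(\hat w)]\le2^{-K}\,\|\nabla\phi(0)\|^2/\lambda.
$$

### 4.2 Stochastic Problems

Fix $1\le t\le B$ and split $\mathcal D$ according to its density relative to $\mathcal D_i$. Damping handles the part below $t$, importance weights represent the part between $t$ and $B$, and the remainder contributes to $\delta$.

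**Lemma 3.** *Assume (2). Fix $i$ and $\ell>0$, and let $\gamma=B\ell/n$. There are weights $q^*$, determined by the sample, such that for each fixed pair $w,w'$ the following holds with probability at least $1-8e^{-\ell}$. The weights sum to at most $2\tau(t)+2\gamma$, and (6) holds at $w,w'$ with $4t$ in place of $t$ and*

$$
\delta=L\Big(2\tau(B)+3\sqrt{\gamma\tau(t)}+11\gamma\Big).
$$

**Theorem 3.** *Assume (2), and that $\|\nabla f(0,z)\|\le G$ for all $z$. Let $0<\epsilon\le G^2/\lambda$ and $1\le t\le B$. Put $K=\lceil\log_2(20G^2/(\lambda\epsilon))\rceil$, $\ell=C(dK\log\kappa+\log m)$ and*

$$
T_*=t+\big(\kappa\tau(t)\big)^{1/3}+\sqrt{\kappa\tau(B)}+\frac{\kappa B\ell}{n}.
$$

*Then, with probability at least $0.9$, a point with $\phi(w)\le\phi(\hat w)+\epsilon$ can be found in $O(T_*K\log(n\kappa))$ rounds.*

Both proofs are in Appendix E. If $\tau(B)\le1/\kappa$ and $n\ge\kappa B\ell$, the best choice of $t$ gives $T_*=O(R(\kappa,\tau))$. The accuracy in Theorem 1 corresponds to $K=O(\log\kappa)$. The two theorems therefore match up to logarithmic factors.

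### 4.3 Moment Conditions and Regularized Objectives

Under (3), take $t=\kappa^{1/(2+\alpha)}$ and $B=t^{\alpha/(\alpha-1)}$. Then $T_*=O(t)$ as soon as $n\ge\kappa B\ell/t$. Theorem 1 shows that the exponent $1/(2+\alpha)$ is optimal.

For bounded $\chi^2$-divergence, we obtain $\tilde O(\kappa^{1/4})$ rounds once $n=\tilde\Omega(d\kappa^{5/4})$. This bound uses both ingredients of the method. Taking $B=t$ leaves no weights to learn, and taking $t=1$ makes no use of the damping. Either restriction yields only $\kappa^{1/3}$.

In regularized learning it is common to have $\kappa\asymp\sqrt N$, so that accelerated gradient descent takes about $N^{1/4}$ rounds. With bounded $\chi^2$-divergence and $n=\tilde\Omega(d^{8/3}m^{5/3})$, our method takes $\tilde O(N^{1/8})$. With density ratio at most $B$, it takes $\tilde O\big(B(1+d\sqrt{m/n})\big)$ rounds. Up to logarithms, this last bound does not grow with the sample size, as Shamir et al. proved for identically distributed quadratics.

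## 5 Quadratic Objectives Are Strictly Easier

When the losses are quadratic, $\nabla^2\phi_i$ is a fixed matrix, and momentum can be applied in the norm that it defines.

**Theorem 4.** *Suppose that $f(\cdot,z)$ is quadratic, and run the procedure with $M=\nabla^2\phi_i$. Then Theorem 2 holds with $8\sqrt t$ in place of $32t$ in (7), and Theorem 3 holds with $\sqrt t$ in place of the first term of $T_*$.*

Appendices B–E treat both choices of $M$ together.

With density ratio at most $B\le\kappa^{1/3}$ and enough data, quadratic losses thus need $\tilde O(\sqrt B)$ rounds, whereas general losses need $\tilde\Omega(B)$. Under bounded $\chi^2$-divergence the corresponding numbers are $\tilde O(\kappa^{1/5})$ and $\tilde\Omega(\kappa^{1/4})$.

Shamir et al. expected the quadratic case to be a good guide to general losses on identically distributed data. Under distribution shift the two cases differ polynomially, and no protocol closes the gap.

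## 6 Limitations

We have not determined the smallest sample size at which (4) is attained, and the lower bound does not include the factor $\log(1/\epsilon)$. The hard examples have long descriptions and are not linear prediction problems, so particular losses may be easier. We do not know whether Theorem 4 is tight. The method has not been tested experimentally.

## References

- J. M. Aguirre and D. M. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476, 2026.
- F. Alvarez, H. Attouch, J. Bolte and P. Redont. A second-order gradient-like dissipative dynamical system with Hessian-driven damping. *J. Math. Pures Appl.*, 2002.
- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NIPS*, 2015.
- Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.
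- L. P. Barnes, Y. Han and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.
- H. H. Bauschke, J. Bolte and M. Teboulle. A descent lemma beyond Lipschitz gradient continuity. *Math. Oper. Res.*, 2017.
- R.-A. Dragomir, A. Taylor, A. d'Aspremont and J. Bolte. Optimal complexity and certification of Bregman first-order methods. *Math. Program.*, 2022.
- M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.
- H. Hendrikx, L. Xiao, S. Bubeck, F. Bach and L. Massoulié. Statistically preconditioned accelerated gradient method for distributed optimization. *ICML*, 2020.
- R. Jiang and A. Mokhtari. Accelerated quasi-Newton proximal extragradient: faster rate for smooth convex optimization. *NeurIPS*, 2023.
- I. Karmarkar, L. O'Carroll and A. Sidford. Solving zero-sum games with fewer matrix-vector products. *FOCS*, 2025.
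- J. Kivinen and M. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Inform. Comput.*, 1997.
- D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov and G. Scutari. Optimal gradient sliding and its application to distributed optimization under similarity. *NeurIPS*, 2022.
- J. D. Lee, Q. Lin, T. Ma and T. Yang. Distributed stochastic variance reduced gradient methods by sampling extra data with replacement. *JMLR*, 2017.
- H. Lu, R. Freund and Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.*, 2018.
- R. Monteiro and B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.*, 2013.
- N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 1993.
- O. Shamir, N. Srebro and T. Zhang. Communication efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014. arXiv:1312.7853.
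- B. Woodworth, K. Mishchenko and F. Bach. Two losses are better than one: faster optimization using a cheaper proxy. *ICML*, 2023.
- Y. Zhang and L. Xiao. DiSCO: distributed optimization for self-concordant empirical loss. *ICML*, 2015.

## A Proof of Theorem 1

Put $H=\lfloor R/200\rfloor$ and $\omega=\tau(R/2)$. Since $r\ge1$, taking $C$ large makes $H$ exceed any fixed constant. Substituting $t=R/2$ in (4) gives

$$
\kappa\omega\ge(R/2)^3\ge10^6H^3. \tag{8}
$$

In particular, $H\le N$.

### A.1 The Distributions

Consider the complete binary tree of depth $H$, in which node $u$ has children $u\sigma$ for $\sigma\in\{-1,+1\}$. Let $p_0=1/(200H)$. Fix a $C^1$ function $\chi$ on $[-2,2]$ that equals $p_0$ on $[-2,1]$, equals $1/2$ on $[1+\frac1{100H},2]$, and satisfies $0\le\chi'\le100H$.

An array $\theta$ assigns a number in $[-2,2]$ to each internal node. An example from $\mathcal D_\theta$ is drawn as follows.

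- With probability $1-\omega$ it is *blank*, and its edge set $E$ is empty.
- Otherwise it consists of a uniform level $l\in\{1,\dots,H\}$ and a set $E$ of edges from depth $l-1$ to depth $l$. Each such edge $(u,u\sigma)$ belongs to $E$ independently with probability $\chi(\sigma\theta_u)$.

Divide the machines into two *parties*, each with at least $m/3$ machines. Party 1 samples from $\mathcal D_{\theta^1}$ and party 2 from $\mathcal D_{\theta^2}$. To generate the two arrays, draw a uniform root-to-leaf path $u_0,\dots,u_H$, with $u_l=u_{l-1}\sigma_l$. Then make the following independent choices.

- At each internal node $u$ off the path, $\theta^1_u=\theta^2_u$ is uniform on $[-2,2]$.
- At each node $u_{l-1}$, choose a uniformly random party as the *owner*. The owner's value is $\sigma_l$ times a uniform number in $[1,2]$. The other party's value is uniform on $[-1,1]$.

The same joint law has a second description. First draw the entries of $\theta^1$ independently and uniformly from $[-2,2]$. Then walk down from the root, following $\operatorname{sign}(\theta^1_u)$ if $|\theta^1_u|>1$ and a fair coin otherwise. Finally fill in $\theta^2$ by the rules above. The symmetric description holds for party 2.

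An edge that leaves the path has inclusion probability $p_0$ for both parties. At each level, the two distributions therefore differ only in the inclusion probability of the path edge. Their likelihood ratio is at most $100H\le R/2$ in both directions, so (2) holds for $t\ge R/2$.

Both distributions give the blank example mass $1-\omega$. Hence $\mathcal D(A)-\mathcal D_i(A)\le\omega\le\tau(t)$ for $t\le R/2$, and (2) holds there too. Moreover,

$$
\mathbb E_{\mathcal D_i}(d\mathcal D/d\mathcal D_i)^\alpha=\mathbb E_{\mathcal D}(d\mathcal D/d\mathcal D_i)^{\alpha-1}\le1+\omega(R/2)^{\alpha-1}.
$$

The right side equals $2$ when $\tau(t)=t^{1-\alpha}$.

### A.2 A Good Solution Reveals the Leaf

Fix unit vectors $a_u\in\mathbb R^d$, one for each node, whose pairwise inner products are at most $\eta=1/(800H^2)$ in absolute value. By Hoeffding's inequality and a union bound, normalized random sign vectors have this property with positive probability when $d\ge CH^5$.

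Set $c=\omega/(12H)$, $\lambda=c/(4H)$ and $L=\kappa\lambda$. By (8), $L\ge16H$. For an example $z$ with edge set $E$, define

$$
g_E(w)=\max\Big\{0,\max_{(u,u')\in E}\langle a_u-a_{u'},w\rangle\Big\},\qquad
\bar g_E(w)=\min_{w'}\Big\{g_E(w')+\frac L2\|w-w'\|^2\Big\},
$$

$$
f(w,z)=\bar g_E(w)-c\langle a_{u_0},w\rangle.
$$

The function $g_E$ is convex, nonnegative and 2-Lipschitz. Its Moreau envelope $\bar g_E$ is therefore convex and $L$-smooth, and $\max\{0,g_E-2/L\}\le\bar g_E\le g_E$. It follows that $\phi(0)=0$ and $\|\nabla f(0,z)\|=c$.

Call the pooled sample *typical* if

1. each path edge occurs in at least a fraction $c$ of the examples;
2. at most a fraction $c/8$ of the examples contain an edge leaving the path;
3. at most a fraction $2\omega$ of the examples are not blank.

With probability at least $0.99$, every owner's value has magnitude at least $1+\frac1{100H}$. In that case the three fractions have expectations at least $2c$, exactly $0.06c$, and exactly $\omega$. By (8), $Nc\ge10^6H^2/12$. Chernoff bounds then show that the sample is typical with overall probability at least $0.98$. Assume for the rest of this subsection that it is.

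Let $w^\circ=\sum_{l=0}^Ha_{u_l}$. Then $\|w^\circ\|^2\le2H$, and $\langle a_u,w^\circ\rangle$ is within $\eta'=1/(400H)$ of the indicator that $u$ lies on the path. Thus $g_E(w^\circ)\le2\eta'$ unless $E$ contains an edge leaving the path, in which case $g_E(w^\circ)\le1+2\eta'$. Consequently,

$$
\phi(\hat w)\le\phi(w^\circ)\le\frac c8+4\omega\eta'-c(1-\eta')+\frac c4\le-\frac c2.
$$

For arbitrary $w$, write $\xi_l=\langle a_{u_l},w\rangle$. Each example contains at most one path edge, so

$$
\phi(w)\ge c\sum_{l=1}^H\Big(\xi_{l-1}-\xi_l-\frac2L\Big)-c\,\xi_0+\frac\lambda2\|w\|^2\ge c\Big(-\xi_H-\frac18+\frac{\|w\|^2}{8H}\Big).
$$

If $w$ halves the initial suboptimality, then $\phi(w)\le-c/4$. Hence $w\ne0$ and

$$
\langle a_{u_H},w\rangle\ge\frac18+\frac{\|w\|^2}{8H}\ge\frac{\|w\|}{4\sqrt H}.
$$

Suppose that $k$ leaves satisfy $\langle a_u,w\rangle\ge\|w\|/(4\sqrt H)$. Summing their vectors gives $k^2/(16H)\le k+k^2\eta$, so $k\le32H$. A successful output therefore determines a list of at most $32H$ leaves that contains $u_H$.

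### A.3 Few Rounds Do Not Reveal the Leaf

By averaging, it suffices to bound the success probability of deterministic protocols over the random arrays. Merge the machines within each party, and add a final round in which the list is announced. This gives a two-party protocol with $r'=r+1$ rounds and messages of $b'=mb+32H^2$ bits.

Let $P_\theta$ be the law of one party's dataset when its array is $\theta$. Put $\Sigma=2\cdot10^4NH^2$.

**Lemma 4.** *For every event $A$ and all numbers $0<\varsigma\le e^{-1/2}$ and $\varsigma'\ge\varsigma$,*

$$
\big\|\nabla_\theta\ln(P_\theta(A)+\varsigma')\big\|\le\Sigma\sqrt{2\ln(1/\varsigma)}.
$$

*Proof.* Let $Y$ be the gradient of the log-likelihood of the dataset, so that $\nabla P_\theta(A)=\mathbb E[Y1_A]$. Given the levels of the examples, the coordinates of $Y$ are independent and have mean zero. At most one of $\chi'(\theta_u)$ and $\chi'(-\theta_u)$ is nonzero, so $|Y_u|\le N\cdot100H/p_0=\Sigma$.

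Write $P=P_\theta(A)$, which we may assume positive. For a unit vector $v$ and $y>0$, Jensen's inequality and Hoeffding's lemma give

$$
\exp\big(y\,\mathbb E[\langle v,Y\rangle\mid A]\big)\le\mathbb E\,e^{y\langle v,Y\rangle}/P\le e^{y^2\Sigma^2/2}/P.
$$

Optimizing over $y$ and $v$ yields $\|\nabla P\|\le\Sigma P\sqrt{2\ln(1/P)}$. Finally, $P\sqrt{\ln(1/P)}\le\max\{P,\varsigma\}\sqrt{\ln(1/\varsigma)}$, because the left side is increasing on $(0,e^{-1/2}]$. Dividing by $P+\varsigma'$ proves the lemma. $\square$

We modify the law of the transcript twice. Both times we use the following coupling bound. The total variation distance between two sequential processes is at most the sum, over steps, of the expected distance between their next-step laws. The history in these expectations may be drawn from either one of the two processes.

**Smoothing the message laws.** The pairs of datasets that produce a partial transcript $\pi$ form a rectangle $A^1(\pi)\times A^2(\pi)$. Given the arrays, $\pi$ has probability $P_{\theta^1}(A^1)P_{\theta^2}(A^2)$, and the next two messages are conditionally independent.

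A party's next message $x$ partitions its set $A$ into sets $A_x$, and has conditional law $P_\theta(A_x)/P_\theta(A)$. Replace this law by

$$
Q_\theta(x\mid\pi)=\frac{P_\theta(A_x)+\varsigma}{P_\theta(A)+2^{b'}\varsigma},\qquad\varsigma=\frac{2^{-2b'r'}}{200r'}.
$$

The change is at most $2^{b'}\varsigma/P_\theta(A)$ in total variation. Averaging over the true history and summing over parties and rounds, the transcript law changes by at most $2r'2^{2b'r'}\varsigma=0.01$.

By Lemma 4, $\|\nabla\ln Q_\theta(x\mid\pi)\|^2\le8\Sigma^2\ln(1/\varsigma)$. Hence, for every $\theta$ and $\pi$,

$$
\sum_x\Big\|\nabla_\theta\sqrt{Q_\theta(x\mid\pi)}\Big\|^2\le2\Sigma^2\ln(1/\varsigma). \tag{9}
$$

**Erasing the lower part of the path.** Let $s=\lfloor H/(r'+1)\rfloor$, and let $\mathcal T(u)$ be the subtree rooted at $u$, including $u$. Draw independent arrays $\vartheta_1,\dots,\vartheta_{r'}$ with independent uniform entries in $[-2,2]$. In the *erased process*, each party generates its round-$j$ message from $Q$, but with the entries of its array on $\mathcal T(u_{js})$ replaced by those of $\vartheta_j$.

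Let $\mathcal F_j$ consist of the node $u_{js}$, both arrays outside $\mathcal T(u_{js})$, the arrays $\vartheta_1,\dots,\vartheta_j$, and the first $j$ rounds of the erased process. Those rounds use no true entry inside $\mathcal T(u_{js})$. Given $\mathcal F_j$, the path and arrays inside that subtree are therefore a fresh copy of the construction in A.1.

Consider party 1 in round $j$, and condition on $\mathcal F_{j-1}$. For each descendant $u$ of $u_{(j-1)s}$ at depth $js$, define two quantities:

- $\Delta_u$ is the total variation change in $Q_{\theta^1}(\cdot\mid\pi)$ caused by replacing the entries on $\mathcal T(u)$ by those of $\vartheta_j$;
- $\nu_u$ is the conditional probability that $u_{js}=u$, given also $\theta^1$.

The expected change in the message law caused by erasure is $\mathbb E\sum_u\nu_u\Delta_u$.

By the second description in A.1, two walks that are conditionally independent given $\theta^1$ stay together with probability $3/4$ at each step. Thus $\mathbb E\sum_u\nu_u^2=(3/4)^s$.

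To bound $\Delta_u$, we use the Poincaré inequality $\operatorname{Var}g\le2\,\mathbb E\|\nabla g\|^2$ for the uniform law on a cube of side $4$. It shows that resampling a set of coordinates changes $g$, in mean square, by at most four times the expected squared norm of the gradient in those coordinates. Also, the squared total variation distance between laws $Q$ and $Q'$ is at most $\sum_x(\sqrt{Q(x)}-\sqrt{Q'(x)})^2$. The subtrees $\mathcal T(u)$ are disjoint, so (9) gives

$$
\mathbb E\sum_u\Delta_u^2\le8\Sigma^2\ln(1/\varsigma).
$$

By Cauchy–Schwarz, $\mathbb E\sum_u\nu_u\Delta_u\le(3/4)^{s/2}\Sigma\sqrt{8\ln(1/\varsigma)}$. The same holds for party 2. Summing over parties and rounds bounds the distance between the smoothed and erased processes, jointly with the arrays and the path.

In the erased process, $u_H$ is uniform over at least $2^s$ leaves given $\mathcal F_{r'}$. The announced list contains it with probability at most $32H2^{-s}$. The original protocol therefore succeeds with probability at most

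$$
0.02+0.01+2r'(3/4)^{s/2}\,\Sigma\sqrt{8\ln(1/\varsigma)}+32H2^{-s}.
$$

The quantities $r'$, $H$, $\Sigma$ and $\ln(1/\varsigma)$ are bounded by a fixed polynomial in $Nb$. By the assumption on $r$, the ratio $s/\log(Nb)$ exceeds any given constant when $C$ is large. The displayed sum is then below $0.1$. $\square$

## B Proof of Lemma 1

From here on, $M$ is either $\lambda I$ or, in the setting of Theorem 4, $\nabla^2\phi_i$. In both cases $\lambda I\preceq M\preceq2LI$. The functions $\phi$ and $\phi_i$ are $2L$-smooth, and $h$ is $\mu$-strongly convex and $3\kappa\mu$-smooth. Hence

$$
\frac{\|\nabla\Phi(u)\|^2}{3\kappa\mu}\le\Gamma(u)\le\frac{\|\nabla\Phi(u)\|^2}{\mu}. \tag{10}
$$

If $M=\lambda I$, then $D_h(w';w)=TD_{\phi_i}(w';w)+\frac\mu2\|w'-w\|^2$. If $M=\nabla^2\phi_i$, then $D_h=T(T+2)D_{\phi_i}$, and the condition of Theorem 4 gives $t+\delta/\lambda\le T^2/32$. In either case (6) implies, with $\zeta=0$,

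$$
-\frac\mu{64}\|w'-w\|^2-\zeta\le D_e(w';w)\le\frac1{32}D_h(w';w)+\zeta. \tag{11}
$$

For later use, we assume (11) only for pairs among the points $u,u^+,p$ of each rejected step, and we allow any $\zeta\le\Gamma(u)/24$.

Consider a rejected step. Write $\Gamma=\Gamma(u)$ and $W=D_h(p;u^+)$, so that $Z=\Gamma+W$. Let $f_j=f(\cdot,z_i^j)$, and for any function $g$ let $[g]=\nabla g(u^+)-\nabla g(u)$.

**The step is short.** Optimality of $u^+$ means that $[h+\phi_i^q]=-\nabla\Phi(u)$. Put $J=\langle[h+\phi_i^q],u^+-u\rangle$. By convexity, $J\ge D_h(u^+;u)$. The definition of $\Gamma$ gives

$$
J=\langle\nabla\Phi(u),u-u^+\rangle\le\Gamma+\tfrac12D_h(u^+;u)\le\Gamma+\tfrac12J.
$$

Thus $J\le2\Gamma$. Strong convexity of $h$ and co-coercivity of each $\nabla f_j$ now yield

$$
D_h(u^+;u)\le2\Gamma,\qquad\mu\|u^+-u\|^2\le2\Gamma,\qquad\sum_jq_j\|[f_j]\|^2\le2L\Gamma. \tag{12}
$$

Also $\mu\|p-u^+\|^2\le2W$ and $4\Gamma W\le Z^2$. Since $\psi_j=\langle[f_j],u^+-p\rangle$, we obtain

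$$
|\psi_j|\le\frac{LZ}\mu,\qquad\sum_jq_j\psi_j^2\le\frac{LZ^2}\mu. \tag{13}
$$

**The weights explain the failure.** The function $\Phi$ differs from $h+\phi_i^{q^*}+e$ by an affine function. Therefore

$$
\nabla\Phi(u^+)=[e]+\sum_j(q_j^*-q_j)[f_j].
$$

Because the step was rejected, $\langle\nabla\Phi(u^+),u^+-p\rangle=\Gamma(u^+)+W/2>Z/2$. On the other hand, $\mu\|p-u\|^2\le4Z$. By (5), (11) and (12),

$$
\langle[e],u^+-p\rangle=D_e(p;u^+)+D_e(u^+;u)-D_e(p;u)\le\frac{W+2\Gamma}{32}+\frac Z{16}+3\zeta\le\frac Z4.
$$

Subtracting gives

$$
\sum_j(q_j^*-q_j)\psi_j\ge Z/4. \tag{14}
$$

**The weights improve.** Let $\Psi(q)=\sum_j\big(q_j^*\ln(q_j^*/q_j)-q_j^*+q_j\big)\ge0$, and put $\eta=\mu/(8LZ)$. By (13), $|\eta\psi_j|\le1/8$, so $e^{\eta\psi_j}\le1+\eta\psi_j+\eta^2\psi_j^2$. By (13) and (14), the update decreases $\Psi$ by

$$
\eta\sum_jq_j^*\psi_j-\sum_jq_j\big(e^{\eta\psi_j}-1\big)\ge\frac{\eta Z}4-\frac{\eta^2LZ^2}\mu=\frac\mu{64L}\ge\frac{T^2}{64\kappa}.
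$$

At the start of the epoch, $q_j=T^3/(\kappa n)$ and $\sum_jq_j^*\le T^3/\kappa$. Hence $\Psi\le(T^3/\kappa)(1+\ln n)$ initially. The vector $q^*$ is the same throughout the epoch, and $q$ changes only at rejections. The lemma follows. $\square$

## C Proof of Lemma 2

Fix $i$, and define

$$
\tilde v_k=x_k+T(x_k-x_{k-1})=v_{k-1}+(T+1)(x_k-y_k).
$$

Since $\nabla\Phi(x_k)=g_k+T(T+1)M(x_k-y_k)$, we have $\tilde v_k-v_k=M^{-1}\nabla\Phi(x_k)/T$. Using $g_k=TM(v_{k-1}-v_k)$,

$$
\begin{aligned}
\langle g_k,\tilde v_k-\hat w\rangle
&=\frac T2\Big(\|v_{k-1}-\hat w\|_M^2-\|v_k-\hat w\|_M^2+\|\tilde v_k-v_k\|_M^2-\|\tilde v_k-v_{k-1}\|_M^2\Big)\\
&\le\frac T2\Big(\|v_{k-1}-\hat w\|_M^2-\|v_k-\hat w\|_M^2\Big)+\frac{\|\nabla\Phi(x_k)\|^2}{2\lambda T}.
\end{aligned}
$$

Co-coercivity gives $\|\nabla\phi(x_0)\|^2\le2LS(x_0)$. By the stopping rule, the last term is therefore at most $S(x_0)/(8T)$.

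Next we bound the two parts of $\langle g_k,\tilde v_k-\hat w\rangle$ from below. By convexity of $\phi$,

$$
\langle\nabla\phi(x_k),\tilde v_k-\hat w\rangle\ge S(x_k)+T\big(\phi(x_k)-\phi(x_{k-1})\big).
$$

By monotonicity of $\nabla\phi_i$ and then (5),

$$
\begin{aligned}
\langle\nabla\phi_i(x_k)-\nabla\phi_i(x_{k-1}),\tilde v_k-\hat w\rangle
&\ge\langle\nabla\phi_i(x_k)-\nabla\phi_i(x_{k-1}),x_k-\hat w\rangle\\
&\ge D_{\phi_i}(\hat w;x_k)-D_{\phi_i}(\hat w;x_{k-1}).
\end{aligned}
$$

Define

$$
V_k=\phi(x_k)-\phi(\hat w)+D_{\phi_i}(\hat w;x_k)+\tfrac12\|v_k-\hat w\|_M^2\ge0.
$$

The preceding inequalities show that every completed iteration satisfies

$$
S(x_k)\le T(V_{k-1}-V_k)+\frac{S(x_0)}{8T}. \tag{15}
$$

The average of $S(x_1),\dots,S(x_{4T})$ is thus at most $V_0/4+S(x_0)/8$.

It remains to average over $i$. The first two summands of $V_0$, namely $\phi(x_0)-\phi(\hat w)$ and $D_{\phi_i}(\hat w;x_0)$, together have mean $S(x_0)$. The last has mean at most $S(x_0)/2$. For $M=\lambda I$ this follows from strong convexity, and for quadratics it follows from $\mathbb E_iM=\nabla^2\phi$. Hence $\mathbb E\,S(x)\le(\frac38+\frac18)S(x_0)$. $\square$

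## D Proof of Theorem 2

Let $r_0=\|x_0-\hat w\|$. If $r_0=0$, the inner loop never runs, so assume $r_0>0$. We have $V_0\le3Lr_0^2$ and $S(x_0)\le2Lr_0^2$. By (15), $V_k\le4Lr_0^2$ after every completed iteration. Consequently,

$$
x_k,\;v_k\text{ and }y_k\text{ lie within distance }\sqrt{8\kappa}\,r_0\text{ of }\hat w. \tag{16}
$$

Since $y_k-x_{k-1}=(v_{k-1}-x_{k-1})/(T+1)$, it follows that $\|\nabla\Phi(y_k)\|\le6L\sqrt{8\kappa}\,r_0$. By (10), each inner loop starts with $\Gamma\le288\kappa L^2r_0^2/\mu$. As long as it continues,

$$
\Gamma(u)>\frac{\|\nabla\phi(x_0)\|^2}{24\kappa^2\mu}\ge\frac{\lambda^2r_0^2}{24\kappa^2\mu}. \tag{17}
$$

The ratio of these two bounds is $O(\kappa^5)$. The function $\Gamma$ does not depend on $q$, so each inner loop accepts $O(\log\kappa)$ steps. Together with Lemma 1, this gives $O(T\log(n\kappa))$ rounds per epoch.

The error bound follows from Lemma 2, since $\phi(w)-\phi(\hat w)\le S(w)$ and $S(0)\le\|\nabla\phi(0)\|^2/\lambda$. $\square$

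We record one more fact for the next appendix. By (12), $\|u^+-u\|\le\sqrt{2\Gamma(u)/\mu}$; this estimate holds for every step and does not use (6). Since $\Gamma$ halves at each acceptance, all points $u$ and $u^+$ are within $O(\kappa^{3/2}r_0)$ of $y_k$. The function $\Phi$ is $4\kappa\mu$-smooth, and optimality of $p$ gives $\|p-u^+\|\le2\|\nabla\Phi(u^+)\|/\mu$. Therefore

$$
\text{all points }u,\;u^+,\;p\text{ of the epoch lie within distance }C\kappa^3r_0\text{ of }\hat w. \tag{18}
$$

## E Proofs of Lemma 3 and Theorem 3

### E.1 Proof of Lemma 3

Let $\rho$ be the density, with respect to $\mathcal D_i$, of the absolutely continuous part of $\mathcal D$. Put $\rho_1=\min\{\rho,t\}$ and $\rho_2=\min\{\rho,B\}-\rho_1$. Then

$$
\mathcal D=\rho_1\mathcal D_i+\rho_2\mathcal D_i+\nu
$$

for a nonnegative measure $\nu$. By (2), $\mathbb E_{\mathcal D_i}\rho_2\le\tau(t)$, and $\nu$ has mass at most $\tau(B)$. Set $q_j^*=\rho_2(z_i^j)/n$.

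Fix $w\ne w'$, and let $X(z)=D_{f(\cdot,z)}(w';w)\big/\big(\frac L2\|w'-w\|^2\big)\in[0,1]$. Define

$$
U=\frac1N\sum_{i',j}X(z_{i'}^j),\qquad U_1=\frac tn\sum_jX(z_i^j),\qquad U_2=\sum_jq_j^*X(z_i^j).
$$

Each of these, and also $\sum_jq_j^*$, is a sum of independent variables in $[0,B/n]$. By Bernstein's inequality, such a sum $Y$ satisfies $|Y-\mathbb EY|\le\sqrt{2\gamma\,\mathbb EY}+\gamma$ with probability at least $1-2e^{-\ell}$. Assume that all four bounds hold. Then $\sum_jq_j^*\le2\tau(t)+2\gamma$ and $\mathbb EU_1\le2U_1+4\gamma$.

The decomposition of $\mathcal D$ gives $\mathbb EU=\mathbb EU_2+a$, where $0\le a\le\mathbb EU_1+\tau(B)$ and $\mathbb EU_2\le\tau(t)$. Using $\sqrt{2\gamma a}\le a+\gamma/2$, we obtain

$$
|U-U_2-a|\le a+3\sqrt{\gamma\tau(t)}+3\gamma.
$$

Hence

$$
-3\sqrt{\gamma\tau(t)}-3\gamma\le U-U_2\le4U_1+2\tau(B)+3\sqrt{\gamma\tau(t)}+11\gamma.
$$

Multiply by $\frac L2\|w'-w\|^2$. This turns $U-U_2$ into $D_e(w';w)$, and $U_1$ into at most $tD_{\phi_i}(w';w)$. $\square$

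### E.2 Proof of Theorem 3

Let $T=\lceil CT_*\rceil$. If $T>\kappa$, gradient descent already meets the claimed bound, so assume $T\le\kappa$. Run $K$ epochs, but stop early if an epoch's input satisfies $\|\nabla\phi(x_0)\|^2\le2\lambda\epsilon$. By strong convexity, such a point is $\epsilon$-suboptimal.

We have $T_*\ge1$, $\kappa\tau(t)\le T_*^3$, $\kappa\tau(B)\le T_*^2$ and $\kappa\gamma\le T_*$. These imply $\kappa\sqrt{\gamma\tau(t)}\le T_*^2$. The parameters of Lemma 3 therefore satisfy (7), or its variant in Theorem 4.

Since $\|\hat w\|\le G/\lambda$, statements (16) and (18) confine all points of all $K$ epochs to the ball about the origin of radius

$$
\varrho=C\kappa^3(8\kappa)^{K/2}G/\lambda.
$$

This radius does not depend on the data. Put $\zeta=\epsilon/(576\kappa^4)$. Before an early stop, (17) and $\mu\le2\lambda\kappa^2$ give $\zeta\le\Gamma(u)/24$ at every inner step. By Appendix B, it is enough to prove (6) on this ball with additive error $\zeta$.

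For an $L$-smooth function $g$, the map $(w,w')\mapsto D_g(w';w)$ is $O(L\varrho)$-Lipschitz on the ball, by (5). We have $t\le\kappa^2$ and $\delta\le\kappa L$. On the event of Lemma 3 we also have $\sum_jq_j^*\le T^3/\kappa\le\kappa^2$. All terms of (6) are then $O(\kappa^2L\varrho)$-Lipschitz.

Take a net of the ball with mesh $\zeta/(C\kappa^2L\varrho)$. It contains at most

$$
\big(O(\kappa^2L\varrho^2/\zeta)\big)^{2d}=\kappa^{O(dK)}
$$

pairs of points. By the choice of $\ell$ and a union bound, the conclusion of Lemma 3 holds for all these pairs and all machines with probability at least $0.95$. On that event, (6) holds throughout the ball with additive error $\zeta$.

Condition on such a sample. By Appendices B and D, every epoch terminates within $O(T\log(n\kappa))$ rounds. By Lemma 2, the final point satisfies

$$
\mathbb E\big[S(w)\,1\{\text{no early stop}\}\big]\le2^{-K}G^2/\lambda\le\epsilon/20.
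$$

By Markov's inequality, the output fails to be $\epsilon$-suboptimal with conditional probability at most $0.05$. This proves Theorem 3. Since both choices of $M$ were covered throughout, it also completes the proof of Theorem 4. $\square$
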